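# The Regret of Every Hypothesis Class in Dynamically Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online prediction with adversarial labels when the instances follow an unknown process whose conditional marginals take at most $K$ values. Wu, Grama and Szpankowski bounded the expected worst case regret of a binary class $\mathcal H$ by $O(\sqrt{KT\cdot\mathsf{VC}(\mathcal H)\log T})$, and nearly matched this bound on one family of classes. We determine the regret of *every* class. Under absolute loss it is $\Theta(\sqrt{DT})$, where $D\le K\cdot\mathsf{VC}(\mathcal H)$ is the number of points that $\mathcal H$ shatters in $K$ adaptive stages. This holds once $T\ge KD\cdot\mathrm{polylog}\,T$, which includes the range of their theorem. For all horizons we determine the regret up to polylogarithmic factors, under both absolute and logarithmic loss.

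## 1 Introduction

We study a prediction game with random, non-stationary instances. Nature draws $x^T=(x_1,\dots,x_T)$ from a law $\boldsymbol\nu^T$ on $\mathcal X^T$. In round $t$ the predictor sees $x_t$, outputs $\hat y_t=\phi_t(x^t,y^{t-1})\in[0,1]$, and then sees $y_t\in\{0,1\}$. For a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a family $\mathsf P$ of laws, the *expected worst case regret* is
$$\tilde r_T(\mathcal H,\mathsf P)=\inf_{\phi^T}\sup_{\boldsymbol\nu^T\in\mathsf P}\mathbb E\Big[\sup_{y^T}\Big(\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),y_t)\Big)\Big].$$
The labels may thus depend on future instances.

**Dynamic changing processes.** Let $\nu_t$ be the conditional law of $X_t$ given $X^{t-1}$. The family $\mathsf U_K^1$ of Wu, Grama and Szpankowski (2023), hereafter WGS, consists of the processes with $|\{\nu_1,\dots,\nu_T\}|\le K$ almost surely. We call these laws *sources*. Nature may create a source in response to the past and may return to old sources at will. The predictor sees neither the sources nor which one is in use.

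The main theorem of WGS states that $\tilde r_T(\mathcal H,\mathsf U_K^1)=O(\sqrt{KT\cdot\mathsf{VC}(\mathcal H)\log T})$ when $K^3\,\mathsf{VC}(\mathcal H)\le O(T^{1-\epsilon}/\log T)$. It also gives the lower bound $\Omega(\sqrt{KT\cdot\mathsf{VC}(\mathcal H)})$ for products of thresholds. For other classes the upper bound can be too large by a polynomial factor, because the VC dimension does not determine the regret. We identify the quantity that does.

### 1.1 Results and Techniques

Throughout, $D=\mathsf{ED}_K(\mathcal H)$ is the *epoch dimension* of Definition 3. It equals the VC dimension for $K=1$ and increases to the Littlestone dimension as $K\to\infty$.

**Theorem 1** (Theorem 9). *There is an absolute constant $C$ such that, for every class $\mathcal H$ and all $T\ge CKD\log^{17}T$, the regret under absolute loss is*
$$\tilde r_T(\mathcal H,\mathsf U_K^1)=\Theta(\sqrt{DT}).$$

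The upper bound uses chaining. We encode each hypothesis approximately by a short code that can be decoded only at the end of a block of rounds. A sequence of Euclidean projections then turns these late, noisy labels into online predictions.

**Theorem 2** (Corollary 12). *For every class $\mathcal H$ and all $T\ge D$, the regret under logarithmic loss lies between $D/3$ and $O(D\log^7T)$. Under absolute loss it lies between $\sqrt{DT}/6$ and $O(\sqrt{DT\log^7T})$.*

This rests on an exact stochastic sequential cover, built from a hierarchy of compressed predictors that may abstain.

| Loss | WGS upper bound | WGS lower bound (some class) | This paper (every class) |
|---|---|---|---|
| Absolute | $O(\sqrt{KT\cdot\mathsf{VC}\log T})$ | $\Omega(\sqrt{KT\cdot\mathsf{VC}})$ | $\Theta(\sqrt{DT})$ |
| Logarithmic | $\tilde O(K\cdot\mathsf{VC})$ | $\Omega(\mathsf{VC}\cdot\max\{K,\log\frac{T}{\mathsf{VC}}\})$ | $\tilde\Theta(D)$ |

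*Table 1. Each bound holds in the range of its theorem. A tilde hides powers of $\log T$.*

### 1.2 Related work

The closest work is WGS. From it we take the decoupling of the sources, the use of data-dependent epochs, and the outline of the lower bound.

For unknown i.i.d. instances, Lazaric and Munos (2009) proved regret $O(\sqrt{T\cdot\mathsf{VC}\log T})$. Wu, Heidari, Grama and Szpankowski (2023) introduced stochastic sequential covers, and Wu and Szpankowski (2026) obtained covers of log-size $O(\mathsf{VC}\log T)$ in the i.i.d. case. Blanchard (2025) proved regret $O(\sqrt{T\cdot\mathsf{VC}/\sigma}\,\log^{5/2}T)$ for $\sigma$-smooth adversaries with a fixed unknown base measure. All these bounds are stated through the VC dimension. For adversarial instances the regret is $\Theta(\sqrt{T\cdot\mathsf{Ldim}})$ (Ben-David et al., 2009; Alon et al., 2021). We borrow from Alon et al. the idea of chaining over fractional covers built by random subsampling.

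The dimension $\mathsf{ED}_K$ appears in Aberlé, Quinn and Saday (2026), who define it by epoch trees and place it between the VC and Littlestone dimensions. We claim no novelty for the dimension or its elementary properties. Our contribution is that it governs $\mathsf U_K^1$, where no batch is announced and the sources interleave invisibly.

Using shattered sets to decide when to abstain is due to Goel et al. (2023), and Yu and Blanchard (2026) boost abstaining learners. We also use the minimax approach to compression of Moran and Yehudayoff (2016) and the dyadic grouping of Bentley and Saxe (1980).

## 2 Preliminaries

A *labeled set* is a finite set $q\subseteq\mathcal X\times\{0,1\}$. For $V\subseteq\mathcal H$, let $V[q]$ consist of the functions in $V$ that agree with $q$.

**Definition 3.** Set $\mathsf{ED}_r(\emptyset)=-\infty$ for all $r$. For $V\ne\emptyset$, set $\mathsf{ED}_0(V)=0$ and
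$$\mathsf{ED}_r(V)=\sup_{A}\Big\{|A|+\min_{q\in\{0,1\}^A}\mathsf{ED}_{r-1}(V[q])\Big\},$$
where $A$ ranges over the finite, possibly empty, subsets of $\mathcal X$.

**Proposition 4.** *The quantity $\mathsf{ED}_r(V)$ is nondecreasing in $r$ and in $V$. For any nonempty class,*
$$\mathsf{ED}_1=\mathsf{VC},\qquad \mathsf{ED}_{r+s}\le\mathsf{ED}_r+\mathsf{ED}_s,\qquad \min\{r,\mathsf{Ldim}\}\le\mathsf{ED}_r\le\mathsf{Ldim}.$$
*In particular, if $D<K$ then $\mathsf{ED}_r(\mathcal H)\le D$ for all $r$.*

*Proof.* Monotonicity in $r$ follows by taking $A=\emptyset$, and $\mathsf{ED}_1=\mathsf{VC}$ is immediate. The other claims are inductions on $r$. For subadditivity, prove $\mathsf{ED}_{r+s}(V)\le\mathsf{ED}_r(V)+\mathsf{ED}_s(\mathcal H)$ for all $V\subseteq\mathcal H$. For the last two inequalities, use singletons $A$ and the bound $|A|+\min_q\mathsf{Ldim}(V[q])\le\mathsf{Ldim}(V)$. ∎

**Trees.** Suppose $r\ge1$ and $\mathsf{ED}_r(V)\ge m\ge0$. Then some $A$ with $|A|\le m$ has $\mathsf{ED}_{r-1}(V[q])\ge m-|A|$ for all $q$, since a witness with more than $m$ points can be shrunk. Hence for each integer $0\le N\le D$ there is an *$N$-tree*. This is a rule choosing sets $A_1,\dots,A_K$, with $A_k$ depending on labelings $q_1,\dots,q_{k-1}$ of the earlier sets, such that $\sum_k|A_k|=N$ and $\mathcal H[q_1\cup\dots\cup q_K]\neq\emptyset$ on every path.

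**Example 1.** The product of $d$ threshold classes used by WGS has $D=Kd$. In contrast, decision stumps $x\mapsto1\{x_i\ge\theta\}$ on $\mathbb R^n$, $n\ge 2$, have VC dimension $\Theta(\log n)$ and infinite Littlestone dimension, but $D=\Theta(K+\log n)$ (Appendix A). So $K$ and the VC dimension add for stumps and multiply for products of thresholds.

**Tapes.** Number the sources $\mu_1,\mu_2,\dots$ in order of first use. Let $k_t$ be the index of $\nu_t$, and let $m_t=\max_{u\le t}k_u$. Both are functions of $X^{t-1}$. Once $\mu_k$ is determined, we may draw a *tape* of $T$ independent samples from it and let later uses of $\mu_k$ read successive cells. This does not change the law of $X^T$, because the unread cells are i.i.d. given everything read so far.

**Remark on notation.** We assume $T\ge3$ and $D\ge1$, since $D=0$ means $|\mathcal H|=1$. Implied constants are absolute unless stated otherwise. A *bounded convex loss* takes values in $[0,1]$ and is convex in $\hat y$. Measurability is assumed throughout; it is automatic for countable $\mathcal X$.

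An *expert* is a map $g$ from finite sequences of instances to $[0,1]$. A distribution $\pi$ on experts *$(E,\Lambda)$-covers* $x^T$ if
$$\pi\Big\{g:\sum_{t=1}^T(g(x^t)-h(x_t))^2\le E\Big\}\ge e^{-\Lambda}\quad\text{for every }h\in\mathcal H.$$

## 3 Main results

### 3.1 The class $\mathsf U_K^1$ under bounded convex losses

Our first ingredient is a code for the labels of a hypothesis that is decoded block by block. It is constructed in Appendix A.

**Lemma 5.** *Let $\mathsf{ED}_R(\mathcal H)<\infty$. There is a decoder that maps a sequence $x^n$, a partition of $[n]$ into at most $R$ consecutive blocks, and sets $I\subseteq\Omega\subseteq[n]$ to labels $\tilde y\in\{0,1\}^n$, with two properties.*

1. *The output on a block does not depend on the points or boundaries of later blocks.*
2. *Fix $x^n$, the partition and $h\in\mathcal H$. Let $\Omega$ contain each time independently with probability $p>0$. Then one can choose $I=I(\Omega)$ with $|I|\le\mathsf{ED}_R(\mathcal H)$ so that*
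$$\mathbb E\,|\{t:\tilde y_t\ne h(x_t)\}|\le\tfrac{1-p}{p}\,\mathsf{ED}_R(\mathcal H).$$

#### 3.1.1 The projection algorithm

Let $\mathcal C$ be the convex hull of $\mathcal H$, and let $\beta\ge1$. Call an interval $(s,t]$ of times *$\beta$-stable* if
$$\sum_{s<u\le t}f(x_u)^2\le\sum_{u\le s}f(x_u)^2+\beta\qquad\text{for all }f\in\mathcal C-\mathcal C.$$
Singletons are stable, and so are subintervals of stable intervals. The greedy left-to-right partition into maximal stable blocks $B_1,B_2,\dots$ therefore has the fewest possible blocks. Whether $t$ starts a new block is known once $x_t$ is seen.

Write $\|\cdot\|_i$, $\|\cdot\|_{<i}$ and $\|\cdot\|_{\le i}$ for the Euclidean norms over the times in $B_i$, in the earlier blocks, and in both.

**Algorithm 1** (projection expert, with parameters $\beta,R,\Omega,I$). Start with any $g_1\in\mathcal H$. For $i=1,\dots,R$:

1. Predict $g_i(x_t)$ for $t\in B_i$.
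2. When $B_i$ is complete, decode $\tilde y$ on $B_i$ by Lemma 5.
3. Choose $g_{i+1}\in\mathcal C$ minimizing $\|g-g_i\|_{<i}^2+\|g-\tilde y\|_i^2$.

After $R$ blocks, predict $0$.

The minimum exists because $\mathcal C$ restricted to finitely many points is a polytope.

**Lemma 6.** *If there are at most $R$ blocks, then for every $h\in\mathcal H$,*
$$\sum_i\|g_i-h\|_i^2\le6\sum_i\|\tilde y-h\|_i^2+3R\beta .$$

*Proof.* Let $e_i=\|\tilde y-h\|_i^2$, and let $\delta_i$ be the minimum in step 3. That step projects the vector equal to $g_i$ before $B_i$ and to $\tilde y$ on $B_i$ onto a convex set containing $h$. The Pythagorean inequality gives
$$\|g_{i+1}-h\|_{\le i}^2+\delta_i\le\|g_i-h\|_{<i}^2+e_i .$$
This telescopes to $\sum_i\delta_i\le\sum_ie_i$. By the stability of $B_i$, applied to $g_i-g_{i+1}$,
$$\|g_i-h\|_i^2\le3\big(\|g_i-g_{i+1}\|_i^2+\|g_{i+1}-\tilde y\|_i^2+e_i\big)\le3(\delta_i+\beta+e_i).$$
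Summing over $i$ proves the claim. ∎

The next two lemmas are proved in Appendix B. The first bounds the number of blocks, and the second converts covers into regret.

**Lemma 7.** *There is a constant $C_0\ge1$ with the following property. Let $K\le D$, let $a\ge1$ be an integer with $T\ge C_04^aKD\log T$, and put $\beta=2^{-a}T/K$. Under any process in $\mathsf U_K^1$, the greedy partition has at most $8aK$ blocks with probability at least $1-T^{-2}$.*

**Lemma 8.** *Let $\pi_1,\dots,\pi_M$ be finitely supported distributions on experts. Let $1\le\Lambda_1\le\dots\le\Lambda_M$ and $E_0\ge\dots\ge E_{M-1}>E_M=0$, with $E_0\ge T$. For any bounded convex loss there is a predictor with the following guarantee. If each $\pi_a$ $(E_a,\Lambda_a)$-covers $x^T$, then for all $y^T$ the regret is at most*
$$\sum_{a=1}^M\big(6\sqrt{\Lambda_aE_{a-1}}+4\Lambda_a\big).$$

**Theorem 9.** *There is a constant $C$ such that, for every $\mathcal H$, every bounded convex loss and all $T\ge CKD\log^{17}T$,*
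$$\tilde r_T(\mathcal H,\mathsf U_K^1)\le C\sqrt{DT}.$$
*Under absolute loss, for every $\mathcal H$, $K$ and $T$,*
$$\tilde r_T(\mathcal H,\mathsf U_K^1)\ge\tfrac16\sqrt{T\min\{D,T\}}.$$

*Sketch of Proof.* With random $\Omega$ and $I$, Algorithm 1 gives an $(O(a2^{-a}T),O(a^2D))$-cover. We chain $O(\log\log T)$ such covers and finish with the exact cover of Theorem 11 below. For the lower bound, Nature walks down a tree by majority votes of random labels. Appendix B has the full proof.

**Remark 10.** Since $KD\le K^2\,\mathsf{VC}(\mathcal H)$, the condition of WGS implies ours for all $T\ge T_0(\epsilon)$. Smaller $T$ affects only the constant, which in their theorem also depends on $\epsilon$.

### 3.2 All horizons through stochastic sequential covers

**Theorem 11.** *For all $\mathcal H,K,T$ there is a set $\mathcal G$ of binary experts with $\log|\mathcal G|=O(D\log^7T)$ such that, under any process in $\mathsf U_K^1$,*
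$$\Pr\big[\forall h\in\mathcal H\ \exists g\in\mathcal G\ \forall t\le T:\ g(X^t)=h(X_t)\big]\ge1-1/T .$$

*Sketch of Proof.* We can spend only about $D/K$ per source. This may be far below the VC dimension, so we use compression in place of uniform convergence. The obstacle is that one point of a new source can encode all past samples of the old sources, and a predictor built from that point need not generalize on them. Larsen et al. (2026) study a related effect.

We therefore sort the sources by age into $O(\log K)$ levels. The predictor of a level reads no point from newer sources. It rarely errs on its own or older sources, and it rarely abstains on its own. The expert follows the newest level that does not abstain. Appendix C has the full proof, which does not use Theorem 9.

**Corollary 12.** *For all $\mathcal H,K,T$, the regret $\tilde r_T(\mathcal H,\mathsf U_K^1)$ is $O(\sqrt{DT\log^7T})$ under bounded convex losses. Under logarithmic loss,*
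$$\tfrac13\min\{D,T\}\le\tilde r_T(\mathcal H,\mathsf U_K^1)\le O(D\log^7T).$$

**Remark 13.** For $D\le T<CKD\log^{17}T$ we determine the absolute-loss regret only up to a factor $\log^{7/2}T$. We leave open whether this factor can be removed. The exponents are not optimized, and when $D$ is close to $K\cdot\mathsf{VC}(\mathcal H)$ the log-loss bound of WGS has fewer logarithms. We make no claim of computational efficiency.

## Appendix A. Proof of Lemma 5 and Example 1

The one-inclusion graph of $U\subseteq\{0,1\}^S$ joins vectors that differ in one coordinate. We need a graded form of the orientation theorem of Haussler, Littlestone and Warmuth (1994).

**Lemma 14.** *Let $S$ be finite, $U\subseteq\{0,1\}^S$ and $f:U\to\{0,1,2,\dots\}$. Suppose $U_j=\{q:f(q)\le j\}$ has VC dimension at most $j$ for every $j$. Then:*

*(a) there is an injection $\kappa:U\to2^S$ with $|\kappa(q)|\le f(q)$;*

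*(b) the one-inclusion graph has an orientation in which each $q$ has out-degree at most $f(q)$.*

*Proof.* (a) List $U$ by increasing $f$, list $2^S$ by increasing size, and match the lists. This works because Sauer's lemma gives $|U_j|\le\sum_{i\le j}\binom{|S|}{i}$.

(b) By Hall's theorem, it suffices to show that each $W\subseteq U$ spans at most $\sum_{q\in W}f(q)$ edges. Shifting a coordinate changes it from $1$ to $0$ in every vector for which the result is not already in the set. Shifting preserves cardinalities and inclusions. It does not increase the VC dimension or decrease the number of edges (Haussler, 1995).

Apply common shifts to all the sets $W_j=W\cap U_j$ until none changes. The resulting nested sets $W'_j$ are downward closed, so the vectors of $W'_j$ have at most $j$ ones. Their union $W'$ has exactly $\sum_{q\in W'}\|q\|_1$ edges. This is at most $\sum_{j\ge1}j(|W_j|-|W_{j-1}|)=\sum_{q\in W}f(q)$. ∎

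*Proof of Lemma 5.* The decoder maintains a class $V_i$, with $V_0=\mathcal H$. At block $B_i$ put $r=R-i+1$. For $S\subseteq B_i$, let $U^S$ be the set of patterns of $V_{i-1}$ on $(x_t)_{t\in S}$, and define
$$f^S(q)=\mathsf{ED}_r(V_{i-1})-\mathsf{ED}_{r-1}(V_{i-1}[q])\ge0 .$$
Suppose $\{f^S\le j\}$ shatters $A$. By monotonicity, each labeling $q'$ of $A$ has $\mathsf{ED}_{r-1}(V_{i-1}[q'])\ge\mathsf{ED}_r(V_{i-1})-j$. Definition 3 then gives $|A|\le j$. So Lemma 14 applies, and we fix an injection $\kappa^S$ and an orientation for every $S$.

Let $S_i=\Omega\cap B_i$. The decoder finds $q_i$ with $\kappa^{S_i}(q_i)=I\cap B_i$; if there is none, it outputs $0$ from then on. It sets $V_i=V_{i-1}[q_i]$ and outputs $q_i$ on $S_i$. For $t\in B_i\setminus S_i$, it considers the extensions of $q_i$ in $U^{S_i\cup\{t\}}$. It follows the unique extension if there is only one, and the head of the edge if there are two. Property 1 is clear.

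Given $h$, choose $I\cap B_i=\kappa^{S_i}(h|_{S_i})$ for each $i$ in turn. Then $h\in V_i$ for all $i$, and by telescoping
$$|I|\le\sum_if^{S_i}(h|_{S_i})\le\mathsf{ED}_R(\mathcal H).$$
An error at $t$ means that the edge in direction $t$ leaves $h|_{S_i\cup\{t\}}$. Condition on $S_1,\dots,S_{i-1}$. For $t\notin S$ we have $\Pr[S_i=S]=\frac{1-p}p\Pr[S_i=S\cup\{t\}]$. The expected number of errors in $B_i$ is therefore $\frac{1-p}p$ times the expected out-degree of $h|_{S_i}$, which is at most $\frac{1-p}p\mathbb E f^{S_i}(h|_{S_i})$. Summing over $i$ gives property 2. ∎

*Proof of Example 1.* For the product of $d$ threshold classes, bisect all $d$ coordinates at each stage. This gives $D\ge Kd$, and Proposition 4 gives equality.

For stumps, the VC dimension is at least $\lfloor\log_2n\rfloor$, since each coordinate can realize a different labeling. So $D\ge\max\{K,\lfloor\log_2n\rfloor\}$. Conversely, a $D$-tree has $2^D$ paths. The stumps on one coordinate have $\mathsf{ED}_K\le K$. By Lemma 5 with $p=1$, each path that they realize is determined by a set $I\subseteq[D]$ with $|I|\le K$. Hence
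$$2^D\le n\sum_{i\le K}\binom Di\le n2^K(3/2)^D,$$
and $D=O(K+\log n)$. The case $K=1$ bounds the VC dimension. ∎

## Appendix B. Proof of Theorem 9

*Proof of Lemma 7.* Give source $k$ a tape $Z_{k,1},\dots,Z_{k,T}$ when it is created. If it is never created, put $\mu_k=\mu_1$. Then $\mu_k$ is a function of the tapes $1,\dots,k-1$, and given those, tape $k$ is i.i.d.

*Step 1: a uniform deviation bound.* Fix integers $0\le n_k\le N_k$ with $N_k+n_k\le T$ and $n=\sum_kn_k\le\lceil T/K\rceil\le 2T/K$. Define
$$\Delta(\varphi)=\sum_{k=1}^K\sum_{i=1}^{n_k}\big(\varphi(Z_{k,N_k+i})-\varphi(Z_{k,i})\big).$$
The $n$ pairs of cells are disjoint. Generate each pair by drawing two independent points and then a fair sign that decides which point goes in which cell. Let block $k$ list the $2n_k$ points of source $k$ in the order drawn.

Apply Lemma 5 to these blocks with $R=K$ and $p=1$. The labels of every $h\in\mathcal H$ are decoded exactly from one of at most $(2T+1)^D$ sets $I$. For fixed $I$, the decoded labels of block $k$ are determined before the signs of source $k$ are drawn. So for a fixed pair of code sets, the sum $\Delta$ evaluated on the product of the two decoded labelings is a martingale with $n$ increments in $[-1,1]$. By Azuma's inequality, its absolute value exceeds $z$ with probability at most $2e^{-z^2K/(4T)}$.

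Take a union bound over the pairs of code sets and the at most $(T+1)^{2K}$ choices of $(N_k,n_k)_k$. Since $K\le D$, with probability at least $1-T^{-2}$,
$$|\Delta(hh')|\le z=O\big(\sqrt{(T/K)D\log T}\big)$$
for all these choices and all $h,h'\in\mathcal H$. For $f=g-g'$ with $g,g'\in\mathcal C$, each of $g^2$, $g'^2$ and $gg'$ is a convex combination of products $hh'$. Thus $\Delta(f^2)\le4z$. For large $C_0$ we have $4z\le\beta/2$ and $\beta\ge2$.

*Step 2: a stable partition.* Let $b=\lfloor\beta/2\rfloor\ge\beta/4$. Call a time *early* if it is among the first $b$ uses of its source. Cut after time $t$ whenever:

- the number of uses of some source reaches $2^ib$ for some $i\ge0$;
- the number of early times reaches a multiple of $b$; or
- $t$ is a multiple of $\lceil T/K\rceil$.

Suppose source $k$ is used $T_k$ times. By concavity, the first rule makes at most
$$\sum_k\log_2(1+2T_k/b)\le K\log_2(1+8\cdot2^a)\le K(a+4)$$
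cuts. Each other rule makes at most $K$. So there are at most $8aK$ intervals.

Consider one interval $(s,t]$. Let source $k$ be used $N_k$ times before it and $n_k$ times inside it. If $N_k<b$, these $n_k$ uses are all early, and the interval has at most $b$ early times in total. If $N_k\ge b$, then $n_k\le N_k$. Apply Step 1 with $n_k$ replaced by $0$ for sources of the first kind. This gives
$$\sum_{s<u\le t}f(X_u)^2\le b+\sum_{k:N_k\ge b}\ \sum_{i\le n_k}f(Z_{k,i})^2+\frac\beta2\le\sum_{u\le s}f(X_u)^2+\beta .$$
All the intervals are therefore stable, and the greedy partition has no more blocks. ∎

*Proof of Lemma 8.* We combine algorithmic chaining (Cesa-Bianchi and Lugosi, 1999) with the Prod update (Cesa-Bianchi et al., 2007). Let $\pi_0$ be the point mass on the zero expert. For each $a\ge1$, draw $(g,g')\sim\pi_a\otimes\pi_{a-1}$ and put $u_t=g(x^t)-g'(x^t)$. Define
$$\bar u^a_t=\frac{\mathbb E\big[u_t\prod_{s<t}(1-\eta_ac_su_s)\big]}{\mathbb E\big[\prod_{s<t}(1-\eta_ac_su_s)\big]},\qquad\eta_a=\min\Big\{\frac12,\sqrt{\frac{\Lambda_a}{2E_{a-1}}}\Big\}.$$
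Predict the point $\hat y_t$ of $[0,1]$ nearest to $z_t=\sum_a\bar u_t^a$. Let $\gamma_t=\ell(1,y_t)-\ell(0,y_t)$. Set $c_t=\gamma_t$ if $\gamma_t(\hat y_t-z_t)\le0$, and $c_t=0$ otherwise. In the second case $\hat y_t$ minimizes $v\mapsto\gamma_tv$ on $[0,1]$. By convexity, and because $h$ is binary, in both cases
$$\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\le\gamma_t(\hat y_t-h(x_t))\le c_t(z_t-h(x_t)).$$

Fix $h$. Let $Q_a$ be $\pi_a$ conditioned on squared error at most $E_a$, and let $Q=Q_a\otimes Q_{a-1}$. Then $\sum_tu_t^2\le4E_{a-1}$ under $Q$. We use Jensen's inequality and the bounds $v-v^2\le\log(1+v)\le v$ for $|v|\le\frac12$ to get
$$-\eta_a\sum_tc_t\bar u_t^a\ \ge\ \log\mathbb E\prod_t(1-\eta_ac_tu_t)\ \ge\ -2\Lambda_a-\eta_a\sum_tc_t\mathbb E_Qu_t-4\eta_a^2E_{a-1}.$$
Hence
$$\sum_tc_t(\bar u_t^a-\mathbb E_Qu_t)\le\frac{2\Lambda_a}{\eta_a}+4\eta_aE_{a-1}\le6\sqrt{\Lambda_aE_{a-1}}+4\Lambda_a .$$
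Sum over $a$. The terms $\mathbb E_Qu_t$ telescope to $h(x_t)$, because $E_M=0$. ∎

*Proof of Theorem 9 (Upper Bound).* Let $J=\lceil8\log_2\log T\rceil$. For large $C$, every $a\le J$ satisfies $T\ge C_04^aKD\log T$. For $1\le a\le J$ put
$$\beta=2^{-a}T/K,\qquad R=8aK,\qquad p=2^aD/T\le1 .$$
Draw $\Omega\subseteq[T]$ with rate $p$. Then draw $I$ uniformly among the subsets of $\Omega$ of size at most $8aD$.

Suppose first that $K\le D$, and let $\pi_a$ be the law of the resulting projection expert. Fix $x^T$ in the event of Lemma 7, and fix $h$. Proposition 4 gives $\mathsf{ED}_R(\mathcal H)\le8aD$. By Lemma 5 and Markov's inequality, with probability at least $1/3$ we have $|\Omega|\le3\cdot2^aD$ and the code $I(\Omega)$ makes at most $24a2^{-a}T$ errors. For such $\Omega$, the number of possible sets $I$ is at most
$$\binom{3\cdot2^aD+8aD}{8aD}\le\big(e(1+2^a)\big)^{8aD}.$$
By Lemma 6, $\pi_a$ therefore $(E_a,\Lambda_a)$-covers $x^T$, with
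$$E_a=168\,a2^{-a}T,\qquad\Lambda_a=O(a^2D).$$

If $D<K$, then $\mathsf{ED}_T(\mathcal H)\le D$. In this case apply Lemma 5 with $T$ singleton blocks. The decoder is then itself an expert, and its law satisfies the same bounds for every $x^T$.

Let $\pi_{J+1}$ be uniform on the cover of Theorem 11, so that $E_{J+1}=0$ and $\Lambda_{J+1}=O(D\log^7T)$. Put $E_0=84T$. All the covers succeed with probability at least $1-2/T$, and failure adds at most $2$ to the expected regret. On success, Lemma 8 bounds the regret by a constant times
$$\sqrt{DT}\sum_{a\ge1}a^{3/2}2^{-a/2}+\sqrt{DT\cdot J2^{-J}\log^7T}+DJ^3+D\log^7T .$$
We have $J2^{-J}\log^7T\le J/\log T=O(1)$ and $T\ge D\log^{14}T$. So every term is $O(\sqrt{DT})$. ∎

*Proof of Theorem 9 (Lower Bound).* Let $N=\min\{D,T\}$ and $n=\lfloor T/N\rfloor\ge T/(2N)$. Take an $N$-tree, and let the labels be independent fair bits. Stage $k$ lasts $n|A_k|$ rounds and draws instances uniformly from $A_k$. At its end, $q_k$ gives each point its majority label, with ties broken as $0$. Any remaining rounds reuse the last source. For each fixed $y^T$, the instance process is in $\mathsf U_K^1$.

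Every predictor has expected loss $T/2$. For $x\in A_k$, let $S_x=\sum_t(2y_t-1)1\{x_t=x\}$, summed over stage $k$. A hypothesis chosen to agree with all the $q_k$ has expected loss $T/2-\frac12\mathbb E\sum_k\sum_{x\in A_k}|S_x|$.

Given the earlier stages, $\mathbb ES_x^2=n$ and $\mathbb ES_x^4\le n+3n^2\le4n^2$. Hölder's inequality then gives $\mathbb E|S_x|\ge\sqrt n/2$. The expected regret is thus at least $N\sqrt n/4\ge\sqrt{NT}/6$. Some fixed $y^T$, with its instance process, attains this average. ∎

## Appendix C. Proof of Theorem 11 and Corollary 12

If $D>T$, the $2^T$ fixed label sequences form the cover. If $D<K$, Lemma 5 with singleton blocks and $p=1$ gives a cover of size at most $(T+1)^D$. So assume $K\le D\le T$, and put $j=\lfloor D/K\rfloor+1$. Then $j\ge2$ and $D<Kj\le2D$.

### C.1 Committees that may abstain

A *state* is a pair $(V,r)$ with $V\subseteq\mathcal H$ and $r\ge1$. It is *valid* if $\mathsf{ED}_r(V)<rj$. Relative to a state, we define three notions.

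- A labeled set $q$ is *decisive* if $|q|\le j$ and $\mathsf{ED}_{r-1}(V[q])<(r-1)j$.
- A labeled set is *free* if it has no decisive subset.
- A finite set $A\subseteq\mathcal X$ is *open given* a labeled set $L$ if $L\cup q$ is free for every labeling $q$ of $A$.

In a valid state, Definition 3 shows that every set of $j$ points has a decisive labeling. So open sets have fewer than $j$ points. A set that is open given $L$ is open given any subset of $L$. Since $j\ge2$, the set $\{(x,0),(x,1)\}$ is decisive.

Let $Y(x)=\{y:A\text{ is open given }L\cup\{(x,y)\}\}$. Define $\psi_{L,A}(x)$ to be $\bot$ (abstain) if $Y(x)=\{0,1\}$, to be $1$ if $Y(x)=\{1\}$, and to be $0$ otherwise. This rule has two properties.

**(P1)** If $A$ is open given $L\cup\{(x,y)\}$, then $\psi_{L,A}(x)\in\{y,\bot\}$.

**(P2)** If $A$ is maximal among the subsets of $Q$ that are open given $L$, then $\psi_{L,A}\ne\bot$ on $Q$.

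The first is immediate. For the second, $Y(x)=\{0,1\}$ would imply that $x\notin A$ and that $A\cup\{x\}$ is open given $L$.

Fix a labeled sequence $(x_t,y_t)_{t\le T}$ and sets of times $P,B\subseteq[T]$. A *voter* consists of a set $S\subseteq B$ with its labels, and a *list* of fewer than $j$ times in $P$, each with an expiry time in $[T+1]$. Let $L_t=\{(x_u,y_u):u\in S,\ u<t\}$, and let $A_t$ consist of the listed points whose expiry is at least $t$. The voter's rule at time $t$ is the constant $y_t$ if $t\in S$, and $\psi_{L_t,A_t}$ otherwise.

A *committee* of voters abstains if any member abstains. Otherwise it takes the majority, with ties broken as $0$.

**Lemma 15.** *Suppose the state is valid and $\{(x_t,y_t):t\in B\}$ is free. There is a committee of $O(\log T)$ voters, each with $|S|=O(j\log T)$, whose rules $\psi_t$ satisfy:*

1. *$\psi_t(x_u)\ne\bot$ for all $u\in P$ and $t\le T$;*
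2. *$\psi_t(x_t)\in\{y_t,\bot\}$ for all $t\in B$.*

*Proof.* If $B=\emptyset$, use the empty committee. Otherwise let $Q=\{x_u:u\in P\}$. There are at most $N=(T+1)^{2j}$ lists. Put $\lambda=8(j+\log4N)=O(j\log T)$. Call a voter *admissible* if $|S|\le2\lambda$ and it never abstains on $Q$. Say that it *errs* at $t$ if it outputs $1-y_t$ on $x_t$.

We claim that for every distribution $\rho$ on $B$, some admissible voter errs on $\rho$-mass at most $1/4$.

Include each $t\in B$ in $S$ independently with probability $p_t=\min\{1,\lambda\rho_t\}$. For a fixed list, the indicator $e_t=1\{\psi_{L_t,A_t}(x_t)=1-y_t\}$ depends only on $S\cap[t-1]$. Also $\mathbb Ee^{-1\{t\in S\}}\le e^{-p_t/2}$. Therefore
$$\mathbb E\exp\sum_{t\in B}e_t\big(p_t/2-1\{t\in S\}\big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1/4$ we have $|S|\le2\lambda$ and, for every list,
$$\sum_{t\in B}p_te_t\le2\sum_{t\in S}e_t+2\log4N.\tag{1}$$
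Fix such an $S$.

Now choose the list backwards in time. Since $L_{T+1}$ is free, the empty set is open given $L_{T+1}$. Let $A_{T+1}$ be a maximal subset of $Q$ open given $L_{T+1}$. For $t=T,\dots,1$, extend $A_{t+1}$ to a maximal subset $A_t$ of $Q$ open given $L_t$. These nested sets have fewer than $j$ points, so they come from a list. By (P2), the voter is admissible.

If $t\in S$ and $A_t=A_{t+1}$, then $e_t=0$ by (P1). Hence $\sum_{t\in S}e_t<j$. The voter can err only at times $t\notin S$, and there $p_t=\lambda\rho_t$. By (1), its error mass is at most $(2j+2\log4N)/\lambda=1/4$. This proves the claim.

By the minimax theorem, some distribution on admissible voters errs at each $t\in B$ with probability at most $1/4$. Draw $\lceil9\log T\rceil$ voters from it. By Hoeffding's inequality, at least half err at a given $t$ with probability less than $1/T$. So some draw has fewer than half erring at every $t\in B$. ∎

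### C.2 Levels and messages

Fix a level $l\in\{0,\dots,\lfloor\log_2K\rfloor\}$. Time $t$ lies in *window* $w=\lfloor m_t/2^l\rfloor$. In window $w$, source $k$ is *visible* if $k\le w2^l$, and *own* if $(w-1)2^l<k\le w2^l$. A time is visible or own when its source is. All visible sources are determined when the window begins, and each source is own in at most one window.

The *pool* $P_t$ is a set of times before $t$. For each own source that has been used $N\ge1$ times in the current window before $t$, it contains the first $2^{\lfloor\log_2N\rfloor}$ of those times. The pool changes $O(K\log T)$ times.

Given a sample path and $h\in\mathcal H$, put $y_t=h(x_t)$ and start from the valid state $(\mathcal H,K)$. We divide time into *segments*. Call a visible time $t$ a *break* if the labeled points at the visible times of the current segment, up to and including $t$, do not form a free set. A new segment begins after each break and whenever the pool changes.

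At a break, choose a decisive subset $q$ of those labeled points, and pass from $(V,r)$ to $(V[q],r-1)$ for the next segment. Since $h\in V[q]$, we have $0\le\mathsf{ED}_{r-1}(V[q])<(r-1)j$. So $r-1\ge1$ and the new state is valid. In particular there are fewer than $K$ breaks.

For each segment, apply Lemma 15 with its state, its pool as $P$, and its visible non-break times as $B$. If $B$ is empty, use the empty committee.

The *message* of this level records the segment boundaries, the times and labels of the decisive sets, and the committees. It *names* the times whose instances it uses, namely those in decisive sets, in sets $S$, and in lists. There are $O(K\log T)$ segments, each needing $O(j\log^2T)$ integers of size $O(T)$. So the message lies in a fixed set $\mathcal M$ of messages, each naming $O(D\log^3T)$ times, with
$$\log|\mathcal M|=O(D\log^4T).$$
We include in $\mathcal M$ only messages whose decisive sets and lists precede the segments that use them. Then every message defines rules $\psi_t:\mathcal X\to\{0,1,\bot\}$, where $\psi_t$ depends only on the instances at named times before $t$.

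Call a message *legal* on a path if it names only visible times and $\psi_t(x_u)\ne\bot$ for all $t$ and all $u\in P_t$. The message constructed above is legal, and it satisfies
$$\psi_t(x_t)\in\{h(x_t),\bot\}\quad\text{at every visible time that is not a break.}\tag{2}$$

### C.3 Legal messages rarely abstain

**Lemma 16.** *Fix a level. With probability at least $1-T^{-2}$, every legal message has $\psi_t(X_t)=\bot$ at only $O(D\log^5T)$ own times.*

*Proof.* Let $G_t=\{x:\psi_t(x)=\bot\}$. For a fixed message, $X^{t-1}$ determines both $G_t$ and whether $t$ is own. Since $1+(e-1)v\le e^{2v}$ for $v\ge0$,
$$\mathbb E\exp\sum_{t\text{ own}}\big(1\{X_t\in G_t\}-2\nu_t(G_t)\big)\le1 .$$
So with probability at least $1-T^{-2}/2$, every message satisfies
$$\sum_{t\text{ own}}1\{X_t\in G_t\}\le2\sum_{t\text{ own}}\nu_t(G_t)+O(D\log^4T).\tag{3}$$

It remains to bound the sum on the right. At the start of each window $w$, draw a fresh tape $(w,k)$ for every visible source $k$, to be read during that window only. Sources that are not visible are sampled directly.

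An *addressed message* is a message together with a tape cell for each named time. There are $\exp(O(D\log^4T))$ addressed messages. Fix one. Define $G'_t$ like $G_t$, with each named instance replaced by the content of its assigned cell.

Fix a power of two $n\le T$. For a source $k$ that is own in window $w$, define
$$\xi_{k,n}=n\max_t\mu_k(G'_t).$$
The maximum is over those $t$ that satisfy two conditions:

- all named times before $t$ have their cells in windows at most $w$;
- $G'_t$ contains none of the first $n$ cells of tape $(w,k)$.

Put $\xi_{k,n}=0$ if there is no such $t$, or if window $w$ never begins.

Condition on everything before window $w$, including the earlier tapes, and on the assigned cells of window $w$. The at most $T$ sets $G'_t$ that satisfy the first condition are then fixed. The other cells of the window are independent. So the variables $\xi_{k,n}$ of this window are conditionally independent.

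Let $b_k$ be the number of assigned cells on tape $(w,k)$. A fixed set of mass $v$ avoids the unassigned cells among the first $n$ with probability at most $e^{b_k-nv}$. Thus, conditionally, $\Pr[\xi_{k,n}>z]\le Te^{b_k-z}$. Integrating gives $\mathbb Ee^{\xi_{k,n}/2}\le2Te^{b_k}$.

The variables of one window are determined before the tapes of the next window are drawn. Iterating over the windows yields
$$\mathbb E\exp\Big(\frac12\sum_k\xi_{k,n}\Big)\le(2T)^Ke^{\sum_kb_k}=e^{O(D\log^3T)} .$$
Apply Markov's inequality and a union bound over $n$ and the addressed messages. With probability at least $1-T^{-2}/2$, we have $\sum_k\xi_{k,n}=O(D\log^4T)$ for all of them.

Now take a legal message. Its named times are visible, so each one reads a tape cell. Assign these true cells, so that $G'_t=G_t$. Consider an own time $t$ whose source $k$ has been used $N$ times earlier in the window, with $n\le N<2n$. By legality, $G_t$ avoids the first $n$ cells of that tape. Hence $\nu_t(G_t)\le\xi_{k,n}/n$. There are at most $n$ such times for each pair $(k,n)$, and at most $K$ own times have $N=0$. Therefore
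$$\sum_{t\text{ own}}\nu_t(G_t)\le K+\sum_n\sum_k\xi_{k,n}=O(D\log^5T).$$
Together with (3), this proves the lemma. ∎

### C.4 The cover and the regret bounds

*Proof of Theorem 11.* An expert is specified by one message per level and a set $F\subseteq[T]$ of size $O(D\log^6T)$. At time $t$ it evaluates the rules of levels $0,1,\dots$ on $x_t$. It takes the first answer other than $\bot$, or $0$ if all levels abstain. It flips this answer if $t\in F$. The set $\mathcal G$ of these experts has $\log|\mathcal G|=O(D\log^7T)$.

With probability at least $1-1/T$, the event of Lemma 16 holds at all levels. Fix a path in this event and $h\in\mathcal H$, and take the messages of Section C.2.

Every time $t$ is visible at level $0$. Let $l$ be the highest level at which it is visible. Then $t$ is visible at all lower levels. It is also own at level $l$, because
$$k_t>\lfloor m_t/2^{l+1}\rfloor2^{l+1}\ge\big(\lfloor m_t/2^l\rfloor-1\big)2^l .$$
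By (2), the unflipped answer is $h(x_t)$ unless $t$ is a break at some level or level $l$ abstains at $t$. Each level accounts for at most $K+O(D\log^5T)$ such times, and there are $O(\log T)$ levels. Taking $F$ to be the set of wrong answers gives an expert that matches $h$ throughout. ∎

*Proof of Corollary 12.* For a bounded convex loss, exponential weights has regret at most $\sqrt{(T/2)\log|\mathcal G|}$ against $\mathcal G$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Failure of the cover adds at most $1$ in expectation.

For logarithmic loss, use the Bayes mixture with weight $\frac12$ spread uniformly on $\mathcal G$ and weight $\frac12$ on the constant prediction $\frac12$. Its loss never exceeds $(T+1)\log2$. Only label sequences realized by $\mathcal H$ matter, since otherwise the comparator has infinite loss. On these sequences the loss is at most $\log(2|\mathcal G|)$ whenever the cover succeeds. This gives the upper bound.

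For the lower bound, take an $N$-tree with $N=\min\{D,T\}$, and choose each $q_k$ uniformly at random. Stage $k$ draws $|A_k|$ instances uniformly from $A_k$ and labels them by $q_k$. Any remaining rounds reuse the last source and its labeling. Given the $q_k$, the process is in $\mathsf U_K^1$ and some hypothesis has loss $0$.

At the first appearance of a point in its stage, the label is a fair bit given all that the predictor has seen. Each such round costs at least $\log2$ in expectation, and the expected number of such rounds is at least $(1-1/e)N$. Finally, $(1-1/e)\log2>1/3$. ∎
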